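# Guaranteed Factor Analysis via Split Singular Value Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian factor model on $n$ variables with $k$ factors has about $nk$ parameters. Efficient estimators that exploit this have required incoherent loadings, strong factors or known noise levels. We give an algorithm, SSVP (Split Singular Value Projection), that learns every such model to total variation distance $\epsilon$ from $O(nk/\epsilon^2)$ samples. This sample size is optimal, and the running time is of the same order as the time to form the sample covariance. The algorithm does not need to know $k$. On an arbitrary Gaussian, it attains the error bound of eigenvalue thresholding under the best rescaling of the variables, up to a constant factor. With the same number of samples, its output can be converted into a factor model with $O(k^2)$ factors in polynomial time, or into one with $k$ factors in additional time $2^{\mathrm{poly}(k)}$. The method adapts the singular value projection of Meka, Jain and Dhillon, and replaces their incoherence hypothesis by a count of the coordinates at which it fails.

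## 1 Introduction

This paper concerns the problem of learning a Gaussian factor model (FA):

$$
\text{given } x_1,\dots,x_N\sim\mathcal N(0,\Sigma),\quad \Sigma=D+LL^T,\qquad\text{find }\hat K\text{ with } d_{TV}(\Sigma,\hat K)\le\epsilon. \tag{FA}
$$

Here $D\succeq0$ is an unknown diagonal matrix of noise variances and $L\in\mathbb R^{n\times k}$ is an unknown loading matrix. We identify a centered Gaussian with its covariance, and write $\mathcal F_k$ for the nonsingular covariances of this form.

Factor analysis is among the oldest latent variable models. A standard VC argument shows that a minimum distance estimate [7] solves (FA) with $O(nk/\epsilon^2)$ samples, but that estimate involves an exponential search. The sample covariance is fast but needs order $n^2/\epsilon^2$ samples. Whether optimal sample size and polynomial time can be achieved together is a central question for structured distribution classes [9]. To our knowledge it has been open for factor models. We know of no published polynomial-time guarantee for all of $\mathcal F_k$ that improves on $n^2/\epsilon^2$.

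The difficulty is the unknown $D$. If it were known, we could rescale the variables and apply PCA. Existing analyses recover the decomposition by assuming that the loadings are incoherent or that the factors are strong [2, 5, 11, 22, 23]. In general $D$ is not identifiable, and finding the decomposition with the fewest factors is NP-hard even when $\Sigma$ is given exactly [20]. The excluded cases are ordinary ones. Incoherence fails, for instance, when one variable measures a factor much more accurately than all the others.

Meka, Jain and Dhillon [16] showed that alternating a gradient step with an exact projection onto low-rank matrices succeeds when the measurements are a restricted isometry. They also showed that randomly observed entries give such an isometry on incoherent matrices. For matrix completion, this left them with the hypothesis that the iterates stay incoherent. We apply their approach with the diagonal as the unobserved set. That hypothesis is unavailable here, because the target itself may be coherent. We show that projections computed from a random split of the variables fail to give the diagonal at only $O(k)$ coordinates. We then show that errors at those coordinates, however large, cost only $O(nk/N)$.

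Throughout, $C$ and $c$ are positive universal constants. Running times count real arithmetic operations, with $O(n^3)$ charged for a spectral decomposition.

**Theorem 1.1.** *Let $k\ge1$, $0<\epsilon<1$ and $\Sigma\in\mathcal F_k$. From $N\ge Cnk/\epsilon^2$ samples, SSVP (Algorithm 2) solves (FA) with probability at least $9/10$ in time $O(Nn^2)$. If $n\ge16$, $k\le n/2$ and $\epsilon\le c$, every estimator with this accuracy and confidence on $\mathcal F_k$ needs $N\ge cnk/\epsilon^2$.*

The upper bound is a special case of a guarantee that assumes no model.

**Theorem 1.2 (Main).** *Let $\Sigma\succ0$ be arbitrary, $N\ge Cn$ and $10^{-n}\le\beta\le1/10$. Given only the samples and $\beta$, SSVP runs in time $O(Nn^2+n^3\log(1/\beta))$. With probability at least $1-\beta$, its output satisfies*

$$
\mathrm{KL}(\Sigma\,\|\,\hat K)\le C\left(\frac nN+\inf_{D\succ0\text{ diagonal}}\ \sum_{i=1}^n\min\Big\{\log^2\lambda_i(D^{-1}\Sigma),\ \frac nN\Big\}\right). \tag{1}
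$$

*In particular, simultaneously for all $k\ge1$,*

$$
\mathrm{KL}(\Sigma\,\|\,\hat K)\le C\Big(\frac{nk}N+\inf_{K\in\mathcal F_k}\mathrm{KL}(\Sigma\,\|\,K)\Big). \tag{2}
$$

The estimate $\hat K$ is positive definite and is diagonal plus low rank, but its low-rank part may be indefinite. This can be repaired without further samples.

**Theorem 1.3.** *Let $k\ge1$ and $0<\epsilon\le c$ be given, and suppose $\Sigma\succ0$ is within total variation distance $\epsilon$ of $\mathcal F_k$. From $Cnk/\epsilon^2$ samples, with probability at least $4/5$, one can find a model within total variation distance $C\epsilon$ of $\Sigma$ that has*

*(a) at most $Ck^2$ factors, in time $\mathrm{poly}(n,1/\epsilon)$; or*

*(b) at most $k$ factors, in time $\mathrm{poly}(n,1/\epsilon)+2^{\mathrm{poly}(k)}$.*

These results go beyond earlier work in three respects.

1. They reach the optimal sample size in polynomial time, with no logarithmic loss.
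2. They have no dependence on coherence, eigenvalue gaps, condition number or the range of the noise variances.
3. SSVP adapts to the number of factors and tolerates misspecification.

Section 2 describes the algorithm and Section 3 proves Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3. Section 5 compares the method with earlier work and records the ideas that it borrows.

## 2 Split Singular Value Projection (SSVP)

Write $A\equiv_rB$ if $\operatorname{rank}(A-B)\le r$. For $A,B\succ0$, write $A\approx_\eta B$ if $e^{-\eta}B\preceq A\preceq e^\eta B$. Both relations are preserved by inversion and by congruence. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb R^J$ for the vectors supported on $J\subseteq[n]$.

Define
$$\delta(A,B)^2=\sum_i\log^2\lambda_i(B^{-1}A).$$
Then $\delta$ is a metric, invariant under inversion and congruence [4, Ch. 6]. Devroye, Mehrabian and Reddad [8] proved that

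$$
\frac1{100}\le\frac{d_{TV}(A,B)}{\min\{1,\|B^{-1/2}AB^{-1/2}-I\|_F\}}\le\frac32\qquad(A\ne B). \tag{3}
$$

So $d_{TV}$ and $\min\{1,\delta\}$ agree up to constant factors. Also $\mathrm{KL}(A\|B)=\frac12\sum_i\varphi(\lambda_i(B^{-1}A))$, where $\varphi(\lambda)=\lambda-1-\log\lambda$.

**Definition 2.1.** A positive diagonal matrix $D$ is a *$(k,\tau)$-fit* for $A\succ0$ if at most $k$ eigenvalues of $D^{-1}A$ lie outside $[e^{-\tau},e^\tau]$.

Let $f_\tau(\lambda)=1$ on this interval and $f_\tau(\lambda)=\lambda$ outside it. Our projection is

$$
\mathcal P_{D,\tau}(A)=D^{1/2}f_\tau\big(D^{-1/2}AD^{-1/2}\big)D^{1/2}.
$$

It always satisfies $\mathcal P_{D,\tau}(A)\approx_\tau A$. If $D$ is a $(k,\tau)$-fit, it also satisfies $\mathcal P_{D,\tau}(A)\equiv_kD$. By Weyl's inequalities it minimizes $\operatorname{rank}(K-D)$ over all $K\approx_\tau A$, so it is the multiplicative analogue of the projection in [16].

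The first task is to find a good diagonal. A *random split* assigns each coordinate to one of two parts by an independent fair coin.

> **Algorithm 1: Split$(A,\eta)$**
>
> 1. Draw a random split. For each part $J$ and each $i\in J$, set $u_i=1/[(A_{JJ})^{-1}]_{ii}$. Let $U=\operatorname{diag}(u)$.
> 2. Set $Z=(I+U^{-1/2}AU^{-1/2})^{-1}$.
> 3. Draw a new random split. For each part $J$, let $\Pi_J$ project onto the span of the left singular vectors of $Z_{J,J^c}$ whose singular values exceed $\eta$.
> 4. For $i\in J$, set
> $$a_i=\frac{[Z_{JJ}(I-\Pi_J)]_{ii}}{1-(\Pi_J)_{ii}}$$
> if $(\Pi_J)_{ii}\le1/2$, and $a_i=1/2$ otherwise. Clip $a_i$ to $[1/7,6/7]$.
> 5. Return the diagonal matrix with entries $d_i=u_i(1/a_i-1)$.

Step 1 finds rough units for the variables. Step 2 converts multiplicative error into additive error while preserving the diagonal plus low-rank structure. The block used in Step 3 contains no diagonal entry, so the unknown diagonal does not enter it.

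Step 4 is the limit of a projection iteration. Treat the diagonal entry of row $i$ of $Z_{JJ}$ as missing, project the row by $\Pi_J$, restore the known entries, and repeat. The imputed entry converges at rate $(\Pi_J)_{ii}$, and $a_i$ before clipping is $Z_{ii}$ minus its limit.

The full algorithm adds one projection and correction step, followed by a final projection.

> **Algorithm 2: SSVP**
>
> **Input:** samples $x_1,\dots,x_N$, failure probability $\beta$, tolerance $\eta$ (by default $C_0\sqrt{n/N}$).
>
> 1. Set $A=\frac1N\sum_jx_jx_j^T$.
> 2. Let $D_1$ be the entrywise median of $m$ independent runs of Split$(A,2\eta)$, where $m=\Theta(\log(1/\beta))$ is odd.
> 3. Set $K_1=\mathcal P_{D_1,58\eta}(A)$ and $D_2=D_1+\operatorname{diag}(A-K_1)$.
> 4. Return $\hat K=\mathcal P_{D_2,116\eta}(A)$.

Here $C_0\ge1$ is a universal constant fixed below. The matrix $I+D_1^{-1/2}(A-K_1)D_1^{-1/2}$ has its spectrum in $[e^{-58\eta},e^{58\eta}]$. Taking its diagonal gives

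$$
D_2\approx_{58\eta}D_1. \tag{4}
$$

In particular $D_2$ is positive.

Both algorithms commute with changes of units. If $A$ is replaced by $RAR$ for a positive diagonal $R$, then $Z$ is unchanged and each output is multiplied by $R$ on both sides. In the analysis we may therefore take any one positive diagonal matrix to be $I$.

## 3 Analysis for Arbitrary Covariances

We begin with the count that replaces incoherence. Suppose each set $J\subseteq[n]$ is assigned a subspace $V_J\subseteq\mathbb R^J$, with orthogonal projection $\Pi_J$. Call $i\in J$ *heavy for $J$* if $(\Pi_J)_{ii}>1/2$, and *light* otherwise.

**Lemma 3.1.** *Suppose $\dim V_J\le k$ for every $J$.*

*(i) If $S$ contains each coordinate independently with probability $q$, then*
$$\sum_i\Pr[\,i\text{ is heavy for }S\cup\{i\}\,]\le 2k/q.$$

*(ii) If $i$ is light for $J$, then $x=(e_i-\Pi_Je_i)/(1-(\Pi_J)_{ii})$ lies in $\mathbb R^J$, is orthogonal to $V_J$, and has $x_i=1$ and $\|x\|^2\le2$.*

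*Proof.* The $i$-th probability equals $q^{-1}\Pr[\,i\in S\text{ and }i\text{ is heavy for }S\,]$. Since $\operatorname{tr}\Pi_S\le k$, every $S$ has at most $2k$ heavy elements. This proves (i). For (ii), note that $\|e_i-\Pi_Je_i\|^2=1-(\Pi_J)_{ii}$. ∎

We often take $V_J$ to be the coordinate projection onto $\mathbb R^J$ of the range of a symmetric matrix $X$. We call these the subspaces *induced by $X$*. The vector in (ii) then satisfies $Xx=0$.

**Lemma 3.2.** *Let $D^*$ be a $(k,\eta)$-fit for $A$, with $0<\eta\le1$. The output of Split$(A,\eta)$ satisfies*
$$\mathbb E\,\#\{i:|\log(d_i/d_i^*)|>28\eta\}\le16k.$$

*Proof.* Take $D^*=I$ and let $K=\mathcal P_{I,\eta}(A)$, so that $K\equiv_kI$ and $K\approx_\eta A$. For a split and a coordinate $i$, let $J$ be the part containing $i$ and let $J'=J^c\cup\{i\}$. Then $J\cap J'=\{i\}$, and each of $J,J'$ is distributed as $S\cup\{i\}$ with $q=1/2$.

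*The first split.* Use the subspaces induced by $K-I$. By Lemma 3.1, the expected number of $i$ that are heavy for $J$ or for $J'$ is at most $8k$. For any other $i$ there are $x\in\mathbb R^J$ and $y\in\mathbb R^{J'}$ with
$$x_i=y_i=1,\qquad Kx=x,\qquad Ky=y,\qquad \|x\|^2,\|y\|^2\le2.$$

Now $u_i=\min\{w^TAw:w\in\mathbb R^J,\ w_i=1\}$, so $u_i\le x^TAx\le2e^\eta$. The minimizer $w$ has $w^Ty=1$, because the supports of $w$ and $y$ meet only in $i$. By Cauchy–Schwarz,
$$1\le(w^TAw)(y^TA^{-1}y)\le2e^\eta u_i.$$
Hence $u_i\in[1/6,6]$.

*The transformed matrix.* Condition on $U$, and put
$$Z^*=(I+U^{-1/2}KU^{-1/2})^{-1},\qquad\Lambda=(I+U^{-1})^{-1}.$$
We have $Z\approx_\eta Z^*$, and both matrices are at most $I$. Thus $\|Z-Z^*\|\le1-e^{-\eta}\le\eta$. Also $Z^*\equiv_k\Lambda$. Therefore
$$Z=\Lambda+X+E,\qquad\operatorname{rank}X\le k,\qquad\|E\|\le\eta,$$
with $\Lambda$ diagonal and $X$ symmetric. Since $Z_{J,J^c}=X_{J,J^c}+E_{J,J^c}$, the subspace defined in Step 3 has dimension at most $k$ for every $J$.

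*The second split.* Exclude $i$ if it is heavy for $J$ with respect to the subspaces of Step 3, or heavy for $J'$ with respect to the subspaces induced by $X$. In expectation this excludes at most $8k$ coordinates.

For any other $i$, let $y\in\mathbb R^J$ and $x\in\mathbb R^{J'}$ be the respective vectors from Lemma 3.1(ii). Before clipping, $a_i=(Zy)_i$. The vector $y$ is orthogonal to the singular vectors retained in Step 3, so $\|(Zy)_{J^c}\|\le\sqrt2\,\eta$. The vector $x$ satisfies $Xx=0$, $\|x_{J^c}\|\le1$ and $x^T\Lambda y=\Lambda_{ii}$. Evaluating $x^TZy$ in two ways gives
$$a_i+x_{J^c}^T(Zy)_{J^c}=\Lambda_{ii}+x^TEy.$$
Hence $|a_i-\Lambda_{ii}|\le(2+\sqrt2)\eta$.

Suppose $i$ is excluded in neither split. Then $\Lambda_{ii}=u_i/(1+u_i)\in[1/7,6/7]$, so clipping does not increase the error. On this interval the function $a\mapsto\log(1/a-1)$ is $(49/6)$-Lipschitz. Since $u_i(1/\Lambda_{ii}-1)=1$, we get $|\log d_i|\le\frac{49}6(2+\sqrt2)\eta\le28\eta$. ∎

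An error of order $\eta$ in each coordinate is still too large. It adds up to a squared error of order $n\eta^2\asymp n^2/N$, which is no better than the sample covariance. Step 3 of SSVP removes this loss. As in [16], the proof compares the exact low-rank projection with a feasible competitor.

**Lemma 3.3.** *If $Y\equiv_sY_0$, then $\|Y\|_F^2\le s\|Y\|^2+\|Y_0\|_F^2$.*

*Proof.* Let $Y_s$ be the best rank-$s$ approximation of $Y$. The matrix $Y-Y_0$ has rank at most $s$, so $\|Y-Y_s\|_F\le\|Y_0\|_F$. Finally, $\|Y\|_F^2=\|Y_s\|_F^2+\|Y-Y_s\|_F^2$. ∎

For any $K\succ0$, let
$$\psi_\eta(K)=\sum_i\min\{\log^2\lambda_i(K^{-1}\Sigma),\eta^2\}.$$

**Lemma 3.4.** *Let $C_0\sqrt{n/N}\le\eta\le10^{-3}$ and $10^{-n}\le\beta\le1/10$. Suppose $\psi_\eta(D^*)\le r\eta^2$ for some positive diagonal $D^*$ and integer $r\ge1$. With probability at least $1-\beta$, the output of SSVP satisfies*
$$\hat K\equiv_{Cr}D_2,\qquad\hat K\approx_{117\eta}\Sigma,\qquad\delta(\hat K,\Sigma)^2\le Cr\eta^2.$$

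*Proof.* Take $D^*=I$. At most $r$ eigenvalues of $\Sigma$ lie outside $[e^{-\eta},e^\eta]$. Replace those eigenvalues by $1$ to obtain $\Sigma_0$. Then

$$
\Sigma^{\pm1/2}\equiv_r\Sigma_0^{\pm1/2},\qquad\Sigma_0\approx_\eta I,\qquad\|\Sigma_0^{\pm1}-I\|_F\le2\sqrt r\,\eta. \tag{5}
$$

*Sampling error.* Write $A=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is the sample covariance of $N$ standard Gaussian vectors. Put $A_0=\Sigma_0^{1/2}W\Sigma_0^{1/2}$. By (5), $A\equiv_{2r}A_0$.

For symmetric $Q$ with $\|Q\|_F\le2$ and for $0<t\le1$, the Hanson–Wright inequality [21] gives
$$\Pr[\,|\langle Q,W-I\rangle|>t\,]\le2e^{-cNt^2}.$$
Apply it with $t=\eta/4$ to $Q=vv^T$ and to $Q=\Sigma_0^{1/2}\operatorname{diag}(v)\Sigma_0^{1/2}$, for all $v$ in a $1/4$-net of the unit sphere of size at most $9^n$. If $C_0$ is large enough, then with probability at least $1-10^{-n}/2$,

$$
W\approx_\eta I,\qquad\|\operatorname{diag}(A_0-\Sigma_0)\|_F\le\eta. \tag{6}
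$$

Assume (6). Then $A\approx_\eta\Sigma$, $A_0\approx_{2\eta}I$, and $I$ is an $(r,2\eta)$-fit for $A$.

*The first diagonal.* Call an entry of a run of Split bad if it lies outside $[e^{-56\eta},e^{56\eta}]$. By Lemma 3.2 and Markov's inequality, each run has at most $160r$ bad entries with probability at least $9/10$. By Hoeffding's inequality, at least $3m/4$ of the runs have this property, except with probability $\beta/2$.

A coordinate whose median is bad must be bad in at least $m/4$ of these runs. So the set $B$ of such coordinates has $|B|\le640r$. With $G=B^c$, and using (4),
$$(D_1)_{GG}\approx_{56\eta}I,\qquad(D_2)_{GG}\approx_{114\eta}I.$$

Intersect $\mathbb R^G$ with the span of the eigenvectors of $A$ whose eigenvalues lie in $[e^{-2\eta},e^{2\eta}]$. The resulting subspace has codimension at most $641r$. Its nonzero vectors satisfy
$$\Big|\log\frac{x^TAx}{x^TD_1x}\Big|\le58\eta,\qquad\Big|\log\frac{x^TAx}{x^TD_2x}\Big|\le116\eta.$$
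By the Courant–Fischer theorem, $D_1$ is a $(1282r,58\eta)$-fit and $D_2$ is a $(1282r,116\eta)$-fit. Hence

$$
K_1\equiv_{1282r}D_1,\qquad\hat K\equiv_{1282r}D_2,\qquad\hat K\approx_{117\eta}\Sigma. \tag{7}
$$

*The corrected diagonal.* Consider
$$Y=(A-K_1)_{GG}-(A_0-D_1)_{GG}=(A-A_0)_{GG}-(K_1-D_1)_{GG}.$$
The second expression shows that $Y$ has rank $O(r)$. The first shows that $\|Y\|=O(\eta)$. Indeed, $\|D_1^{-1/2}(A-K_1)D_1^{-1/2}\|=O(\eta)$, and both $(D_1)_{GG}$ and $A_0$ are within $O(\eta)$ of the identity. Thus $\|Y\|_F=O(\sqrt r\,\eta)$.

The diagonal of $Y$ is that of $(D_2-A_0)_{GG}$. Let $\Delta$ equal $D_2-I$ on $G$ and zero on $B$. By (5) and (6),

$$
\|\Delta\|_F\le\|Y\|_F+\|\operatorname{diag}(A_0-\Sigma_0)\|_F+\|\Sigma_0-I\|_F=O(\sqrt r\,\eta). \tag{8}
$$

*The output.* Let $M=\Sigma^{-1/2}\hat K\Sigma^{-1/2}-I$. By (7), $\|M\|\le e^{117\eta}-1$ and $\hat K\equiv_{Cr}I+\Delta$. Using (5) once more,
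$$M\equiv_{Cr}(\Sigma_0^{-1}-I)+\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}.$$
The right side has Frobenius norm $O(\sqrt r\,\eta)$ by (5) and (8). Lemma 3.3 gives $\|M\|_F^2=O(r\eta^2)$. Since $\|M\|\le1/2$, we have $\delta(\hat K,\Sigma)\le2\|M\|_F$. ∎

The proof never locates $B$ or bounds the errors on it. Those errors contribute only to a rank, while the last projection keeps $\hat K$ spectrally close to the data in every direction.

**Proof of Theorem 1.2.** Take $\eta=C_0\sqrt{n/N}$, which is at most $10^{-3}$ when $N\ge Cn$. Choose $D^*$ within $n/N$ of the infimum in (1), and let $r=1+\lfloor\psi_\eta(D^*)/\eta^2\rfloor$. Since $\varphi(e^t)\le t^2$ for $|t|\le1$, Lemma 3.4 gives
$$\mathrm{KL}(\Sigma\|\hat K)\le\tfrac12\delta(\hat K,\Sigma)^2\le C\big(\eta^2+\psi_\eta(D^*)\big).$$
As $\psi_\eta\le C_0^2\,\psi_{\sqrt{n/N}}$, this proves (1).

Now suppose $K\equiv_kD$ with $K,D\succ0$. Then $\Sigma^{-1/2}K\Sigma^{-1/2}\equiv_k\Sigma^{-1/2}D\Sigma^{-1/2}$. By interlacing, for each $t$ the numbers of eigenvalues of these two matrices outside $[e^{-t},e^t]$ differ by at most $2k$. Integrating against $2t\,dt$ over $[0,\tau]$ gives

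$$
\psi_\tau(D)\le2k\tau^2+\psi_\tau(K). \tag{9}
$$

We also have $\min\{t^2,1\}\le3\varphi(e^t)$ for all real $t$. So $\psi_\tau(K)\le6\,\mathrm{KL}(\Sigma\|K)$ for $\tau\le1$. Models with positive noise variances are dense in $\mathcal F_k$, and (2) follows from (1) and (9) with $\tau=\sqrt{n/N}$.

Forming $A$ costs $O(Nn^2)$. Each run of Split and each projection costs $O(n^3)$. ∎

**Proof of Theorem 1.1.** The upper bound follows from (2) and Pinsker's inequality, with $\beta=1/10$.

The lower bound is a standard packing argument. Let $p=k(n-k)\ge nk/2$. By the Varshamov–Gilbert bound there are more than $2^{p/8}$ matrices $M\in\{0,1\}^{(n-k)\times k}$ at pairwise Hamming distance at least $p/8$. Let $\Sigma_M\in\mathcal F_k$ be the covariance of $(g,\ \theta Mg+g')$, where $g$ and $g'$ are independent standard Gaussian vectors. Then
$$\mathrm{KL}(\Sigma_M\|\Sigma_{M'})=\tfrac12\theta^2\|M-M'\|_F^2\le\theta^2p/2.$$
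The map $(v,v')\mapsto(v,v'-\theta M'v)$ takes $\Sigma_{M'}$ to $I$, and takes $\Sigma_M$ to a matrix with off-diagonal block $\theta(M-M')$. By (3), the two laws are at total variation distance at least $\min\{1,\theta\sqrt{p/8}\}/100$.

Take $\theta^2=c/N$. By Fano's method [19, Theorem 2.5], every estimator has error at least $c\min\{1,\sqrt{nk/N}\}$ with probability at least $1/2$ on one of these models. ∎

## 4 Proper Learning

To obtain a factor model we must make the low-rank part of $\hat K$ positive semidefinite. The wrong entries of $D_2$ now matter. We show that it is enough to change the diagonal on a computable set of $O(k^2)$ coordinates, even though this set need not contain all the wrong entries.

**Lemma 4.1.** *Let $K\succ0$ with $K\equiv_sI$, where $s\ge k\ge1$. Suppose $\delta(K,K^*)<\rho\le1/2$ for some $K^*\in\mathcal F_k$. Given $K$ and $s$, a polynomial-time algorithm finds a set $F$ for which the following holds with probability at least $9/10$. We have $|F|\le192s^2$, and there is a positive diagonal $R$, equal to $1$ outside $F$, such that*

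$$
RK^{-1}R=I-Q+E,\qquad Q\succeq0,\quad\operatorname{rank}Q\le k,\quad\|E\|_F\le729\rho. \tag{10}
$$

The proof is in Section 4.1. We first derive the theorem.

**Proof of Theorem 1.3.** By (3) and density, there is $K^*\in\mathcal F_k$ with positive noise matrix $D^*$ and $\delta(\Sigma,K^*)\le C\epsilon$. Run SSVP with $\eta=\epsilon/\sqrt k$ and $\beta=1/10$. By (9), $\psi_\eta(D^*)\le Ck\eta^2$. Lemma 3.4 therefore gives $\hat K\equiv_{Ck}D_2$ and $\delta(\hat K,\Sigma)\le C\epsilon$.

Rescale so that $D_2=I$, and apply Lemma 4.1 to $K=\hat K$ with $s=Ck$ and $\rho=C\epsilon$. For small $\epsilon$ we have $729\rho\le1/2$. It remains to find a model with the required number of factors at $\delta$-distance $O(\rho)$ from $K$.

We use one more exact projection. Suppose $\Theta'\succ0$ has the form of the right side of (10). Keep those of its $k$ smallest eigenvalues that are below $1$, and reset all other eigenvalues to $1$. The result $\tilde\Theta$ is the nearest matrix in Frobenius norm of the form $I-Q$ with $Q\succeq0$ of rank at most $k$. So $\|\Theta'-\tilde\Theta\|_F\le729\rho$. The two matrices commute and every changed eigenvalue is moved to $1$, so $\delta(\Theta',\tilde\Theta)\le1458\rho$. Moreover, $\tilde\Theta^{-1}-I$ is positive semidefinite of rank at most $k$.

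*(a)* Let $G=F^c$ and $\Theta'=(K^{-1})_{GG}$. Restricting (10) to $G$ shows that $\Theta'$ has the required form. The Schur complement identity reads
$$K=K_{\cdot F}(K_{FF})^{-1}K_{F\cdot}+\big(0_F\oplus\Theta'^{-1}\big).$$
Replace $\Theta'$ by $\tilde\Theta$ to obtain $\tilde K$. This is a factor model with at most $|F|+k$ factors. A common congruence takes $K$ to $K_{FF}\oplus\Theta'^{-1}$ and $\tilde K$ to $K_{FF}\oplus\tilde\Theta^{-1}$. Hence $\delta(K,\tilde K)\le1458\rho$.

*(b)* Let $V=\operatorname{range}(K^{-1}-I)+\mathbb R^F$, which has dimension $O(k^2)$. For every diagonal $R$ equal to $1$ outside $F$, the range of $RK^{-1}R-I$ lies in $V$. Compressing (10) to $V$ shows that we may take $Q=YY^T$ with the $k$ columns of $Y$ in $V$.

Finding $R$ and $Y$ is thus a feasible system of $O(k^2)$ polynomial inequalities of degree at most four in $O(k^3)$ real variables. A solution of $a$ inequalities of degree $b$ in $v$ variables can be found in $(ab)^{O(v)}$ operations, expressed through a root of a univariate polynomial [3, Ch. 13]. This takes time $2^{\mathrm{poly}(k)}$.

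Project $\Theta'=RK^{-1}R$ as above and return $\tilde K=R\tilde\Theta^{-1}R\in\mathcal F_k$. Again $\delta(K,\tilde K)\le1458\rho$. ∎

### 4.1 Localizing the Diagonal Corrections

**Proof of Lemma 4.1.** Write $\Theta=K^{-1}=I+X$, where $\operatorname{rank}X\le s$.

*The set $F$.* Use the subspaces induced by $X$, and let $S$ have density $q=1/(24s)$. Let $h_i$ be the probability that $i$ is heavy for $S\cup\{i\}$. With $O(\log(2n))$ draws of $S$, we can estimate every $h_i$ to within $1/8$ with probability at least $9/10$.

Let $F$ consist of the coordinates whose estimates exceed $3/8$. Then $h_i\ge1/4$ on $F$ and $h_i\le1/2$ outside $F$. By Lemma 3.1, $|F|\le8s/q=192s^2$. The remainder of the proof concerns only the existence of $R$.

*The wrong entries.* After a small perturbation, $K^*$ has positive noise variances. The Woodbury identity then gives $\Theta^*=(K^*)^{-1}=P-Q^*$, where $P=\operatorname{diag}(p)\succ0$ and $Q^*\succeq0$ has rank at most $k$.

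Put $\gamma=\rho/\sqrt s$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $(\Theta^*)^{-1}\Theta$. At most $s$ of them satisfy $|\log\nu_j|>\gamma$. Intersect the span of the remaining generalized eigenvectors with $\ker X$ and $\ker Q^*$. This subspace has codimension at most $3s$, and on it
$$e^{-\gamma}\|x\|^2\le x^TPx\le e^\gamma\|x\|^2.$$
Hence $B=\{i:|\log p_i|>\gamma\}$ has at most $6s$ elements.

Let $R_{ii}=p_i^{-1/2}$ for $i\in B\cap F$, and $R_{ii}=1$ otherwise. Put
$$Y=R\Theta R-I=RXR+R^2-I,$$
which has rank at most $7s$. Let $B_0=B\setminus F$ be the set of wrong entries left uncorrected, and let $H=B_0^c$. Then $(R^{-2})_{HH}\approx_\gamma P_{HH}$.

*The block on $H$.* For $x\in\mathbb R^H$ we have $x^T\Theta^*x\le e^\gamma x^TR^{-2}x$. If also $Q^*x=0$, then $x^T\Theta^*x\ge e^{-\gamma}x^TR^{-2}x$. The Courant–Fischer theorem gives two bounds on the spectrum of $I+Y_{HH}$:

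- its $j$-th largest eigenvalue is at most $e^\gamma\nu_j$;
- its $(k+j)$-th smallest eigenvalue is at least $e^{-\gamma}\nu_{n+1-j}$.

Set aside those of its $k$ smallest eigenvalues that are below $1$. At most $7s$ of the remaining eigenvalues $\theta$ differ from $1$. Each of these satisfies $|\log\theta|\le\gamma+|\log\nu_j|\le1$ for some $j$, and each $j$ is used at most twice. Therefore
$$\sum\log^2\theta\le14s\gamma^2+4\rho^2=18\rho^2.$$
Since $|\theta-1|\le2|\log\theta|$ in this range,

$$
Y_{HH}=-Q_1+E_1,\qquad Q_1\succeq0,\quad\operatorname{rank}Q_1\le k,\quad\|E_1\|_F\le9\rho. \tag{11}
$$

*Extension to all coordinates.* Let $\Pi_J^\perp$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbb R^J\cap\ker X$. Define
$$\Gamma=q^{-1}\,\mathbb E\big[\Pi_S^\perp\,\mathbf 1\{|S\cap B|=1\}\big].$$
Since $\Pi_S^\perp\preceq\operatorname{diag}(\mathbf 1_S)$, we have $0\preceq\Gamma\preceq I$. Also $X\Gamma=0$, and $\Gamma_{ij}=0$ for distinct $i,j\in B$. For $i\in B_0$, conditioning on $i\in S$ gives
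$$
\Gamma_{ii}=\mathbb E\big[(\Pi^\perp_{S\cup\{i\}})_{ii}\,\mathbf 1\{S\cap(B\setminus\{i\})=\emptyset\}\big]\ge\tfrac12(1-h_i-6sq)\ge\tfrac18.
$$

For such $i$, the vector $\Gamma e_i$ vanishes on $B\cap F$, so it is fixed by $R$. It also lies in $\ker X$, so $Y\Gamma e_i=0$. Define
$$Ty=y-\sum_{i\in B_0}\frac{y_i}{\Gamma_{ii}}\,\Gamma e_i.$$
Then $T$ maps $\mathbb R^n$ into $\mathbb R^H$, $\|T\|\le9$, and $YT=Y$. By symmetry, $Y=T^TYT=T^TY_{HH}T$. Now (11) gives (10), with $Q=T^TQ_1T$ and $E=T^TE_1T$. ∎

## 5 Computational Issues and Related Work

SSVP uses only matrix inversions and spectral decompositions, and their number does not depend on the conditioning of $\Sigma$. Two restrictions in the statements are easily removed.

- **Unknown mean.** Apply SSVP to normalized differences of pairs of samples and use the empirical mean. Since $\hat K\approx_{117\eta}\Sigma$, this adds $O(n/N)$ to the divergence.
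- **Singular factor models.** Almost surely, $n$ samples reveal the range of $\Sigma$. Restrict to a maximal set of linearly independent coordinates. Their marginal is a nonsingular factor model, and they determine the other coordinates.

Table 1 summarizes the main approaches.

| Method | Needs | Guarantee | Time |
|---|---|---|---|
| Sample covariance | nothing | TV, $O(n^2/\epsilon^2)$ samples | polynomial |
| Minimum distance [7] | nothing | TV, $O(nk/\epsilon^2)$ samples | exponential |
| Eigenvalue shrinkage [10] | isotropic noise | asymptotic matrix losses | polynomial |
| Penalized likelihood [5] | incoherence, spectral conditions | parameter recovery | polynomial |
| Thresholded PCA [11] | strong factors | covariance error | polynomial |
| HeteroPCA [22, 23] | incoherence, signal strength | subspace error | polynomial |
| SSVP | nothing | TV, $O(nk/\epsilon^2)$ samples | $O(Nn^2)$ |

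*Table 1: Estimators for factor models.*

The closest worst-case algorithms are those of Musco, Musco and Woodruff [17]. They approximate the off-diagonal entries of any matrix with rank $O(k/\epsilon)$ and additive Frobenius error. They also give a fixed-parameter algorithm with relative error, using the fact that a low-rank matrix cannot concentrate on many diagonal entries. These guarantees do not directly solve (FA). Frobenius error depends on the units and does not control directions of small variance. Moreover, even for $\Sigma=I$ the squared Frobenius error of the sample covariance is of order $n^2/N$. Tunçel, Vavasis and Xu [20] solve the exact decomposition problem in polynomial time for fixed $k$ and prove it NP-hard in general.

Besides the projection method of [16], several of our ingredients have precedents.

- Estimating a noise variance by a conditional variance is classical; see Guttman [12]. Step 3 of SSVP is a rescaled step of the classical iterated principal factor method, which is closely related to HeteroPCA [22].
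- Anderson and Rubin [1] identify a noise variance from two disjoint sets of variables that each span the factors. Ihara and Kano [13] turn this into a closed-form estimator. Lemma 3.2 is a stable version of that idea, with no spanning assumption.
- The leverage threshold $1/2$ appears in the recovery condition of Saunderson et al. [18]. The argument for Lemma 3.1(i) is the leave-one-out argument of Cohen et al. [6].
- Kelner et al. [15] complete matrices without incoherence while tolerating an unknown set of wrong rows and columns. Kelner, Koehler, Meka and Rohatgi [14] compute diagonal rescalings for sparse regression with latent factors.

To our knowledge, the new parts are the scale-free guarantee of Lemma 3.2, its conversion into the optimal statistical rate in Lemma 3.4, and the localization in Lemma 4.1.

## 6 Conclusion and Future Work

Every Gaussian factor model can be learned in polynomial time from the optimal number of samples. Incoherence is useful for identifying the parameters, but it is unnecessary for learning the distribution. Its failure affects $O(k)$ coordinates, and an exact low-rank projection absorbs them.

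Our constants are large, and we have not studied the algorithm experimentally or in finite precision. Theorem 1.3 uses either extra factors or time exponential in $\mathrm{poly}(k)$, and we have not proved that this trade-off is necessary. Other questions are whether the constant multiplying the approximation error in (2) can be reduced to one, and whether the method extends to noise with an unknown sparse dependence graph.
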